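# Fractional-Order Developments of Convex Functions: Sharp Primal-Dual Dimension Relations

Claude

*Autonomous unpublished manuscript*

The remainder in the first-order development of a convex function on $\mathbb R^N$ may grow with different exponents $p_1,\dots,p_N\in[1,\infty]$ in different directions. We consider sets of pairs (point, subgradient) at which these exponents exist and have prescribed values. We determine exactly which Hausdorff dimensions the set of points and the set of subgradients can have together. We then prove a Hausdorff measure estimate for finite-valued functions, which needs only a lower bound on the growth along some sequence of scales. It contains the Anderson-Klee theorem on kinks and is sharp for every choice of exponents. When all exponents exceed 1, it gives the exact dimension for the Baire-generic convex function. The critical dimension is given by a formula of Kaplan-Yorke type and is not additive over the directions.

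*Keywords:* Conjugate functions, growth conditions, singular sets, Hausdorff dimension, proximal points.

*2020 Mathematics Subject Classification:* 26B25, 52A41, 28A78.

## 1. Introduction

Given a convex function $\varphi$ and $g\in\partial\varphi(z)$, consider the remainder
$$r_{z,g}(h):=\varphi(z+h)-\varphi(z)-\langle g,h\rangle .$$
Lemaréchal and Sagastizábal studied in [15] how bounds on first-order developments pass from $\varphi$ to its conjugate $\varphi^*$. Their last theorem assumes that $\varphi$ is strongly convex, that $g\in\operatorname{ri}\partial\varphi(z)$, and that
$$\varphi(z+h)\le\varphi(z)+\varphi'(z;h)+C\|h\|^2\quad\text{for small }h.\tag{1}$$
The remainder then has order 1 along the subspace $V$ parallel to $\partial\varphi(z)$, and order 2 along $U=V^\perp$. This splitting became the $VU$-decomposition of [14]. In the standard examples, such as a nondegenerate maximum of smooth functions, the orders govern the geometry: the points $z$ of a given kind form a surface of dimension $\dim U$, while their subgradients fill an open set.

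A general convex function need not keep to the orders 1 and 2, even after a random linear perturbation. Suppose $\varphi'$ is the Cantor function. For almost every $g\in[0,1]$, the remainder at the minimizer of $\varphi-\langle g,\cdot\rangle$ is $|h|^{p+o(1)}$ with $p=1+\log2/\log3$, and these minimizers form a set of dimension $p-1$. This leads to our question. *If the remainder behaves like $\sum_i|h_i|^{p_i}$, in axes that may vary, how large can the set of points and the set of subgradients be, and how does each constrain the other?*

Some cases are known. The points where $\dim\partial\varphi(z)\ge k$ have $\sigma$-finite $(N-k)$-dimensional measure (Anderson and Klee [3]; see also [1]). The bound (1) holds almost everywhere (Alexandrov [2]). The closest work is that of Buczolich and Seuret [7], who treat the smallest exponent alone: the points with Hölder exponent $p\in[1,2]$ have dimension at most $N-2+p$, with equality for the generic convex function.

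For exponents in $[1,2]$, these results all suggest the bound $\sum_i(p_i-1)$. This guess is false. If $2\ge p_1\ge\dots\ge p_N\ge1$, the sharp bound is the number $D$ defined by
$$\frac1{p_1}+\dots+\frac1{p_m}+\frac{D-m}{p_{m+1}}=\frac1{q_1}+\dots+\frac1{q_N},\qquad m\le D\le m+1,\tag{2}$$
where the conjugate exponents $q_i$ describe the remainder of $\varphi^*$. For $p=(5/3,5/4)$ the guess is $11/12$, whereas $D=1$.

Section 2 defines the exponents and shows how they behave under conjugation. Section 3 contains the main result, Theorem 3.1, which describes all possible pairs of dimensions when the exponents exist. Since they need not exist at every point, Section 4 proves an estimate that does without this assumption, and shows that it is sharp.

We work in Euclidean $\mathbb R^N$, and convex functions are closed and proper. We write $\mathcal H^d$ for Hausdorff outer measure, $\dim$ for Hausdorff dimension, $\operatorname{vol}$ for Lebesgue measure and $S^\circ$ for the polar of $S$. If $\Gamma$ is a subset of the graph of $\partial\varphi$, its two projections are always called $Z$ (the points) and $G$ (the subgradients). The constant $C$ may change from line to line.

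## 2. On the geometry of sections

It is convenient to use the reciprocals $\alpha_i=1/p_i$. Set
$$\mathcal A:=\{\alpha:0\le\alpha_1\le\dots\le\alpha_N\le1\},\qquad \alpha^*:=(1-\alpha_N,\dots,1-\alpha_1).$$
A *box* with half-sides $a_1,\dots,a_N$ is a set $\{h:|\langle e_i,h\rangle|\le a_i\text{ for all }i\}$, where $(e_i)$ is any orthonormal basis. When $a_i=t^{\alpha_i}$, we call it a *$t^\alpha$-box*. The *sections* of $\varphi$ at $(z,g)$ are the convex sets
$$S_t(z,g):=\{h:r_{z,g}(h)\le t\},\qquad t>0 .$$

**Definition 2.1.** The pair $(z,g)$ has *type $\alpha$* if, for every $\varepsilon>0$ and every small enough $t$, there is a $t^\alpha$-box $Q$ with
$$t^\varepsilon Q\subset S_t(z,g)\subset t^{-\varepsilon}Q .$$
It has *type at least $\alpha$* if only the second inclusion is required.

The axes of $Q$ may depend on the pair and on $t$. Under the assumptions of [15] recalled above, the type is $(\frac12,\dots,\frac12,1,\dots,1)$, with $\dim V$ entries equal to 1. An entry 0 arises, for example, when $z$ lies inside a segment on which $\varphi$ is affine.

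The next result rests on the polarity of sections, which goes back to Asplund and Rockafellar [5].

**Proposition 2.2.** *The pair $(z,g)$ has type $\alpha$ for $\varphi$ if and only if $(g,z)$ has type $\alpha^*$ for $\varphi^*$.*

*Proof.* The remainder of $\varphi^*$ at $(g,z)$ is the conjugate $r^*$ of $r=r_{z,g}$. We claim that its sections $S_t^*$ satisfy
$$tS_t^\circ\subset S_t^*\subset2tS_t^\circ .$$
The second inclusion is Fenchel's inequality. For the first, suppose $\langle y,\cdot\rangle\le t$ on $S_t$. If $t<r(h)<\infty$, then $th/r(h)\in S_t$, so $\langle y,h\rangle\le r(h)$. Hence $r^*(y)\le t$.

If $Q$ is a $t^\alpha$-box, then $Q^*/N\subset tQ^\circ\subset Q^*$, where $Q^*$ has the same axes and half-sides $t^{1-\alpha_i}$. Constant factors are absorbed by changing $\varepsilon$. This proves one implication, and $\varphi^{**}=\varphi$ gives the other. ∎

We also need the cost of covering a box. For $d\in[0,N]$ put
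$$\theta_i(d):=\min\{1,(d-i+1)_+\},\qquad \pi_d(a):=\prod_i a_i^{\theta_i(d)} .$$
The following observation is standard in the dimension theory of attractors [9].

**Lemma 2.3.** *A box with half-sides $a_1\ge\dots\ge a_N>0$ can be covered by sets $Y_k$ of diameter at most $Ca_1$ with $\sum_k(\operatorname{diam}Y_k)^d\le C\pi_d(a)$. Here $C$ depends only on $N$.*

*Proof.* If $j-1\le d\le j$, use at most $C\prod_{i<j}(a_i/a_j)$ cubes of side $a_j$. ∎

## 3. On the dimensions of sets of given type

For a vector $\xi\ge0$, let
$$L_\xi(d):=\sum_i\theta_i(d)\xi_i,\qquad L_\xi^{-1}(y):=\max\{d\in[0,N]:L_\xi(d)\le y\}\quad(y\ge0).$$
Thus $L_\xi$ has slope $\xi_i$ on $[i-1,i]$. Its inverse is the expression introduced by Kaplan and Yorke [13] in dynamics. For $\alpha\in\mathcal A$ set
$$\beta_i:=\min\{\alpha_i,1-\alpha_i\},\qquad c_i:=\min\Big\{1,\frac{\alpha_i}{1-\alpha_i}\Big\},$$
with $c_i=1$ if $\alpha_i=1$. Define
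$$F_\alpha:=L_\alpha^{-1}\circ L_\beta\circ L_c^{-1},\qquad D(\alpha):=F_\alpha(N).\tag{3}$$
The function $F_\alpha$ is nondecreasing and piecewise linear on $[0,\infty[$.

**Theorem 3.1.** *Let $\alpha\in\mathcal A$.*

*(i) If $\varphi$ is convex and $\Gamma$ is a nonempty set of pairs of type at least $\alpha$, then $\dim Z\le F_\alpha(\dim G)$.*

*(ii) Let $d,s\in[0,N]$. There exist a convex function $\varphi$ and a nonempty set $\Gamma$ of pairs of type $\alpha$ with $\dim Z=d$ and $\dim G=s$ if and only if*
$$d\le F_\alpha(s)\qquad\text{and}\qquad s\le F_{\alpha^*}(d).\tag{4}$$
*In that case $\varphi$ can be taken finite-valued.*

Part (i) is proved in §3.2. Together with Proposition 2.2, it gives the necessity of (4). Sufficiency is proved in §3.3.

### 3.1. On the function $F_\alpha$

Put $\bar\alpha_i:=\max\{\alpha_i,\frac12\}$. This truncation corresponds to adding a squared norm to $\varphi$.

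**Lemma 3.2.** *Let $s\ge0$ and $u:=L_c^{-1}(s)$.*

*(i) We have $F_\alpha(s)=L_{\bar\alpha}^{-1}\big(L_{1-\bar\alpha}(u)\big)$. In particular, $D(\alpha)$ is continuous in $\alpha$ and is the solution of*
$$L_{\bar\alpha}(D)=\sum_i(1-\bar\alpha_i).\tag{5}$$

*(ii) $F_\alpha(s)$ is upper semicontinuous in $\alpha$.*

*(iii) Suppose $\alpha$ has $l_0$ zero entries, and let $\alpha^\circ$ consist of its entries in $]0,1[$. Then $F_\alpha(s)=l_0+F_{\alpha^\circ}(s)$, the last term being 0 if $\alpha^\circ$ is empty.*

*Proof.* (i) Let $l$ be the number of entries smaller than $\frac12$. Note that $u\ge l_0$, and that $L_\alpha$ is strictly increasing on $[l_0,N]$. For $i\le l$ we have $\beta_i=\alpha_i$ and $1-\bar\alpha_i=\bar\alpha_i$. So both expressions equal $u$ when $u\le l$.

When $u>l$, both expressions are at least $l$. For $d\ge l$ we have $L_\alpha(d)-L_\beta(u)=L_{\bar\alpha}(d)-L_{1-\bar\alpha}(u)$, so they agree again. For $s=N$ we have $u=N$, which gives (5).

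(ii) The number $L_\xi^{-1}(y)$ is upper semicontinuous in $(\xi,y)$, because the constraint $L_\xi(d)\le y$ is closed. The three maps in (3) are nondecreasing, and $\beta$ and $c$ are continuous in $\alpha$.

(iii) Entries 0 and 1 have $\beta_i=0$, and entries 0 also have $c_i=0$. Hence deleting them does not change $L_\beta(u)$. This number is at most $\sum_i\alpha_i^\circ$, so the entries 1 contribute nothing to $L_\alpha^{-1}$. Each entry 0 contributes one unit. ∎

Equation (5) is the formula (2) announced in the introduction.

### 3.2. Bounding the dimension from above

We pass from $G$ to $Z$ through the set
$$X:=\{z+g:(z,g)\in\Gamma\},$$
whose proximal points form $Z$. The exponents $p_i>2$ act between $G$ and $X$, and the exponents $p_i<2$ act between $X$ and $Z$. The next two propositions use a uniform hypothesis:

**(H)** $\alpha_N<1$, $\operatorname{diam}Z\le1$, and there is $t_0\in\,]0,\frac12]$ such that $S_t(z,g)\cap B(0,1)$ lies in a $t^\alpha$-box whenever $(z,g)\in\Gamma$ and $t\le t_0$.

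**Proposition 3.3.** *Under (H), $\dim X\le L_c^{-1}(\dim G)$.*

*Proof.* Put $s=\dim G$ and $u=L_c^{-1}(s)$. We may assume $u<N$. With $j=\lfloor u\rfloor+1$, the maximality of $u$ gives $c_j>0$ and $L_c(u)=s$. In other words,
$$c_ju=s+\sigma,\qquad\text{where }\sigma:=\sum_i(c_j-c_i)_+ .\tag{6}$$
Fix an integer $n\ge1$ and set $\eta=c_j/n$. Let $\Gamma'$ be the part of $\Gamma$ lying over a subset of $G$ of diameter at most $\delta\in\,]0,t_0]$. We subdivide its projection $Z'$ in $n$ steps.

Suppose $Y\subset Z'$ has diameter at most $\delta^{k\eta}$, where $0\le k<n$. For $(z,g),(z',g')\in\Gamma'$ with $z,z'\in Y$,
$$r_{z,g}(z'-z)\le\langle g'-g,z'-z\rangle\le\delta^{1+k\eta}.$$
By (H), $Y-z$ lies in a box with half-sides $\min\{\delta^{k\eta},\delta^{(1+k\eta)\alpha_i}\}$. The $i$th half-side can exceed $\delta^{(k+1)\eta}$ only if $k\eta(1-\alpha_i)>\alpha_i-\eta$, hence only if
$$k\eta>c_i-\frac{\eta}{1-\alpha_N}.\tag{7}$$
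Let $n_k$ be the number of indices $i$ satisfying (7). Then $Y$ splits into at most $C\delta^{-\eta n_k}$ sets of diameter at most $\delta^{(k+1)\eta}$.

For fixed $i$, at most $(c_j-c_i)_+/\eta+1+1/(1-\alpha_N)$ values of $k$ satisfy (7). Therefore $\eta\sum_kn_k\le\sigma+C'\eta$, with $C'$ independent of $n$. After $n$ steps, $Z'$ is split into at most $C^n\delta^{-\sigma-C'\eta}$ sets of diameter at most $\delta^{c_j}$. Since $c_j\le1$, the corresponding subsets of $X$ have diameter at most $2\delta^{c_j}$.

Applying this to each member of a cover of $G$ gives $c_j\dim X\le s+\sigma+C'\eta$. Let $n\to\infty$ and use (6). ∎

In the second step, sections are counted through the volume of their polars. A count of this kind, for caps of a convex body, is used by Arya, Arya, da Fonseca and Mount [4].

**Proposition 3.4.** *Under (H), if $\dim X\le u\le N$, then $\dim Z\le L_{\bar\alpha}^{-1}(L_{1-\bar\alpha}(u))$.*

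*Proof.* Let $\psi=\varphi+\frac12\|\cdot\|^2$ and $t\le t_0$. For $m=(z,g)\in\Gamma$ and $x=z+g$, the section of $\psi$ at $(z,x)$ lies in $S_t(z,g)\cap B(0,\sqrt{2t})$. It therefore lies in a box $P(m)$ with half-sides $2t^{\bar\alpha_i}$. Let $R(m)$ be the box with the same axes and half-sides $t^{1-\bar\alpha_i}/(8N)$, translated to have centre $x$. Then
$$\langle y-x,h\rangle\le t/4\qquad\text{for }y\in R(m),\ h\in P(m).$$

Suppose $y\in R(m)\cap R(m')$. The number $\omega=\langle x'-x,z'-z\rangle$ is the sum of the two remainders of $\psi$ between $z$ and $z'$. By convexity, $z'-z\in\max\{1,\omega/t\}P(m)$, and likewise with $m$ and $m'$ exchanged. Thus
$$\omega=\langle y-x,z'-z\rangle+\langle y-x',z-z'\rangle\le\tfrac12\max\{t,\omega\}.$$
This forces $\omega\le t$, and we have proved that
$$R(m)\cap R(m')\ne\emptyset\ \Longrightarrow\ z'\in z+P(m).\tag{8}$$

Choose $j$ with $j-1\le u\le j$. Take $X'\subset X$ of diameter at most $\delta$, with $\delta>0$ small, and define $t$ by $\delta=t^{1-\bar\alpha_j}$. If $x\in X'$, then $R(m)$ contains a concentric box with half-sides $\min\{\delta,t^{1-\bar\alpha_i}\}/(8N)$. All these smaller boxes lie in one ball of radius $2\delta$. Comparing volumes, a disjoint family of such $R(m)$ has at most
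$$C\prod_{i<j}\frac{\delta}{t^{1-\bar\alpha_i}}=C\delta^u\,t^{-L_{1-\bar\alpha}(u)}$$
members.

Take a maximal disjoint family. By (8), the associated sets $z+P(m)$ cover the part of $Z$ corresponding to $X'$. Lemma 2.3 then covers that part by sets $Y_k$ of diameter at most $C\sqrt t$ with
$$\sum_k(\operatorname{diam}Y_k)^d\le C\delta^u\,t^{L_{\bar\alpha}(d)-L_{1-\bar\alpha}(u)} .$$
If $L_{\bar\alpha}(d)>L_{1-\bar\alpha}(u)$, the right-hand side is $C\delta^{u'}$ for some fixed $u'>u$. Since $\mathcal H^{u'}(X)=0$, it follows that $\mathcal H^d(Z)=0$. ∎

*Proof of Theorem 3.1(i).* Fix $\varepsilon>0$ and put $\alpha_i^\varepsilon=(\alpha_i-\varepsilon)_+$. By Definition 2.1, $\Gamma$ is a countable union of sets satisfying (H) for $\alpha^\varepsilon$. Propositions 3.3 and 3.4, with Lemma 3.2(i), give $\dim Z\le F_{\alpha^\varepsilon}(\dim G)$. Let $\varepsilon\downarrow0$ and use Lemma 3.2(ii). ∎

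### 3.3. Attaining the bound

We start from a separable configuration, in which $Z$ and $G$ are products of Cantor sets. We then move the points slightly and leave the subgradients fixed. Convexity survives this perturbation, while the dimension of $Z$ can jump.

The dimension is computed with the following case of Falconer's theorem [11]. *Let $A$ be an invertible matrix with singular values $\frac13>a_1\ge\dots\ge a_N$, and let $M\ge1$ be an integer with $Ma_1\cdots a_N\le1$. For almost every $(b_1,\dots,b_M)\in(\mathbb R^N)^M$, the set of all sums $\sum_{k\ge0}A^kb_{i_k}$ has dimension $d$, where $M\pi_d(a)=1$.*

**Proposition 3.5.** *Let $\alpha\in\mathcal A$ have all its entries in $]0,1[$, and put $\rho(h)=\sum_i|h_i|^{1/\alpha_i}$. Given $s\ge0$ and $\eta>0$, there are a finite-valued convex function $\varphi$, a nonempty compact set $\Gamma$ and constants $\varepsilon,C>0$ such that*
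$$\varepsilon\rho\le r_{z,g}\le C\rho\qquad\text{for all }(z,g)\in\Gamma,\tag{9}$$
*with $\dim G\le s$ and $\dim Z\ge F_\alpha(s)-\eta$. One can instead obtain (9) with $\dim Z\le s$ and $\dim G\ge F_{\alpha^*}(s)-\eta$.*

*Proof.* Conjugation turns (9) into bounds of the same form with the exponents $1/(1-\alpha_i)$. So the last assertion follows from the first one, applied to $\alpha^*$.

*The sets.* Let $u=L_c^{-1}(s)$, and take $\lambda>0$ so small that $\lambda^{\beta_i}\le\frac14$ for all $i$. Set
$$A=\operatorname{diag}(\lambda^{\alpha_i}),\qquad B=\operatorname{diag}(\lambda^{1-\alpha_i}),\qquad m_i=\max\big\{1,\lfloor\tfrac14\lambda^{-\theta_i(u)\beta_i}\rfloor\big\}.$$
Then $AB=\lambda I$ and $\lambda^{\beta_i}\le1/(4m_i)$.

Let $W=\prod_i\{0,1/m_i,\dots,(m_i-1)/m_i\}$, and let $b:W\to\mathbb R^N$ be a map. For a sequence $w=(w_0,w_1,\dots)$ in $W$, write $\hat w=(w_1,w_2,\dots)$ and define
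$$z(w)=\sum_{k\ge0}A^kb(w_k),\qquad g(w)=\sum_{k\ge0}B^kw_k .$$
Let $v$ be the bounded solution, obtained by iteration, of
$$v(w)=\tfrac12\|w_0\|^2+\langle w_0,Az(\hat w)\rangle+\lambda v(\hat w).$$
Take $\Gamma=\{(z(w),g(w))\}$. The number $v(w)$ will be the value of $\varphi$ at $z(w)$.

*The subgradient inequalities.* Put
$$E(w',w)=v(w')-v(w)-\langle g(w),z(w')-z(w)\rangle .$$
Since $AB=\lambda I$,
$$E(w',w)=\lambda E(\hat w',\hat w)\qquad\text{if }w_0'=w_0 .\tag{10}$$
Suppose first that $b$ is the identity. Then $z(w)$ and $g(w)$ lie in $[0,1]^N$. With $\Delta=w_0'-w_0$, expanding gives
$$E(w',w)=\tfrac12\|\Delta\|^2+\langle\Delta,Az(\hat w')-Bg(\hat w)\rangle+\lambda E(\hat w',\hat w).$$
The $i$th coordinate of $Az(\hat w')-Bg(\hat w)$ has modulus at most $1/(4m_i)$, while $|\Delta_i|$ is either 0 or at least $1/m_i$. Hence $E(w',w)\ge\frac14\|\Delta\|^2+\lambda E(\hat w',\hat w)$. As $E$ is bounded, iteration gives $E(w',w)\ge\frac14\|\Delta\|^2$.

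Now $E$ depends continuously on $b$, uniformly in $(w',w)$. For all $b$ near the identity, we therefore have $E(w',w)\ge\gamma>0$ whenever $w_0'\ne w_0$. If $w$ and $w'$ first differ at index $k$, then (10) gives $E(w',w)\ge\gamma\lambda^k$. Because $\rho(Ah)=\lambda\rho(h)$ and $\rho^*(By)=\lambda\rho^*(y)$, we conclude that
$$\rho\big(z(w')-z(w)\big)+\rho^*\big(g(w)-g(w')\big)\le C\,E(w',w)\qquad\text{for all }w,w'.\tag{11}$$

*The function.* It remains to extend these data, a problem of the kind studied in [6]. Here an explicit formula suffices:
$$\varphi(y)=\sup_w\big\{v(w)+\langle g(w),y-z(w)\rangle+\varepsilon\rho(y-z(w))\big\}.$$
Abbreviate $z=z(w)$, $z'=z(w')$, and so on. Then
$$\varphi(z'+h)-v'-\langle g',h\rangle=\sup_w\big\{-E(w',w)+\langle g-g',h\rangle+\varepsilon\rho(z'-z+h)\big\}.$$
Taking $w=w'$ shows that this is at least $\varepsilon\rho(h)$. For $\varepsilon\le1$ we also have
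$$\langle g-g',h\rangle\le\varepsilon\rho^*(g-g')+\rho(h/\varepsilon),\qquad \rho(z'-z+h)\le C\rho(z'-z)+C\rho(h).$$
If $\varepsilon$ is small, (11) shows that the supremum is at most a constant times $\rho(h)$. Thus $\varphi(z')=v'$, $g'\in\partial\varphi(z')$, and (9) holds.

*The dimensions.* The set $G$ is a product. For every $k$, its $i$th factor is covered by $m_i^k$ intervals of length $\lambda^{k(1-\alpha_i)}$. That factor therefore has upper box dimension at most $\theta_i(u)\beta_i/(1-\alpha_i)=\theta_i(u)c_i$. Hence $\dim G\le L_c(u)\le s$.

By Falconer's theorem, we can choose $b$ near the identity so that
$$\dim Z=L_\alpha^{-1}\Big(\frac{\sum_i\log m_i}{\log(1/\lambda)}\Big).$$
As $\lambda\downarrow0$, the right-hand side tends to $L_\alpha^{-1}(L_\beta(u))=F_\alpha(s)$. ∎

To remove the loss $\eta$, we assemble countably many examples in one function.

**Lemma 3.6.** *Let $\varphi_k$ be finite-valued convex functions and let $B_k$ be balls, $k\ge1$. There are a finite-valued convex function $\varphi$ and vectors $y_k$ such that each $\varphi(y_k+\cdot)-\varphi_k$ is affine on $B_k$.*

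*Proof.* A Lipschitzian regularization makes $\varphi_k$ globally Lipschitz without changing it on $B_k$. Start from $f_1=\varphi_1$ and $y_1=0$. Given $f_{k-1}$, let $\ell>0$ be a Lipschitz constant for both $f_{k-1}$ and $\varphi_k$. With a unit vector $e$ and $y_k=Te$, set
$$f_k=\max\big\{f_{k-1},\ \varphi_k(\cdot-Te)+4\ell(\langle e,\cdot\rangle-T/2)\big\}.$$
For large $T$, the second term is the larger on $y_k+B_k$. The first is the larger on $B(0,k)$ and on all earlier sets $y_j+B_j$. The sequence $(f_k)$ is thus locally stationary, and its limit is the required function. ∎

*End of the proof of Theorem 3.1.* Assume (4). Apply Proposition 3.5 in the coordinates where $0<\alpha_i<1$. In the other coordinates, add to the function

- the term $(|z_i|-1)_+$ if $\alpha_i=0$, with the pairs $(z_i,g_i)\in[-\frac12,\frac12]\times\{0\}$;
- the term $|z_i|$ if $\alpha_i=1$, with the pairs $(z_i,g_i)\in\{0\}\times[-\frac12,\frac12]$.

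The resulting pairs have type $\alpha$, and their sections $S_1$ are uniformly bounded.

Keep only $g_i=0$ in the coordinates where $\alpha_i=1$. By Lemma 3.2(iii), we obtain for each $k$ a compact example with $\dim G\le s$ and $\dim Z\ge d-1/k$. A compact set contains subsets of every smaller dimension [16, Chapter 8]. Passing to a subset, we can also arrange $\dim Z\le d$.

Symmetrically, the last assertion of Proposition 3.5 gives examples with $\dim Z\le d$ and $s-1/k\le\dim G\le s$.

Assemble both sequences by Lemma 3.6, choosing each ball to contain all the relevant sets $z+S_1(z,g)$ in its interior. The sections with $t\le1$ are unchanged, and each set of pairs is merely translated. Their union has $\dim Z=d$ and $\dim G=s$. ∎

The case $s=N$ covers a positive-measure family of problems $\min(\varphi-\langle g,\cdot\rangle)$. It extends the rule $\dim Z=\dim U$ to fractional orders.

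**Corollary 3.7.** *Let $\Gamma$ consist of pairs of type $\alpha=(1/p_i)$, and suppose $\dim G=N$. Then all $p_i\le2$ and*
$$\sum_i(p_i-1)\le\dim Z\le D(\alpha).$$
*For such exponents, every value in this interval occurs with $\dim G=N$.*

*Proof.* By (3), the equality $F_{\alpha^*}(d)=N$ requires $\sum_i(1-\alpha_i)\le\sum_i\beta_i$, that is, $\alpha_i\ge\frac12$ for all $i$. In that case Lemma 3.2(i) shows that it is equivalent to $d\ge\sum_i(1-\alpha_i)/\alpha_i$. Apply Theorem 3.1(ii). ∎

Here $D(\alpha)$ is the maximum of $\sum_i\delta_i$ over $\delta\in[0,1]^N$ with $\sum_i\alpha_i\delta_i\le\sum_i(1-\alpha_i)$. The point $\delta_i=p_i-1$ is feasible. If two distinct exponents lie in $]1,2[$, it can be improved by moving weight to the smaller $\alpha_i$. The interval in Corollary 3.7 is then nontrivial.

## 4. A fractional Anderson-Klee theorem

From now on $\varphi$ is finite-valued, and no type is assumed to exist. As in [15], we avoid singling out a subgradient. Adding the remainders at $h$ and $-h$ leads to the symmetric convex body
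$$M_t(z):=\{h:\varphi(z+h)+\varphi(z-h)-2\varphi(z)+\|h\|^2\le t\}.$$
Let $J$ be its inscribed ellipsoid of largest volume, so that $J\subset M_t(z)\subset\sqrt N\,J$ by John's theorem. Denote the semi-axes of $J$ by $a_1(z,t)\ge\dots\ge a_N(z,t)$. They are at most $\sqrt t$. Define
$$\kappa_d(z):=\limsup_{t\downarrow0}\frac1{\pi_d(a(z,t))}\prod_i\frac t{a_i(z,t)},$$
$$\Sigma_\alpha(\varphi):=\Big\{z:\liminf_{t\downarrow0}\max_i\frac{a_i(z,t)}{t^{\alpha_i}}<\infty\Big\}.$$

A subspace $V$ of dimension $N-i+1$ meets the span of the first $i$ axes of $J$ nontrivially. Therefore
$$M_t(z)\cap V\subset B(0,\delta)\ \Longrightarrow\ a_i(z,t)\le\delta.\tag{12}$$
In particular, $z\in\Sigma_\alpha(\varphi)$ as soon as $M_t(z)$ lies in a fixed multiple of some $t^\alpha$-box for arbitrarily small $t$.

### 4.1. On approximate proximal points

Let $\Phi(x)=\min_y\{\varphi(y)+\frac12\|y-x\|^2\}$ be the Moreau-Yosida regularization, and let $\operatorname{prox}(x)$ be the minimizer. Set
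$$e_x(y):=\varphi(y)+\tfrac12\|y-x\|^2-\Phi(x),\qquad T_\tau(x):=\{y:e_x(y)\le\tau\},$$
$$R_\tau(x):=\{x':\langle x'-x,y-y'\rangle\le\tau/2\ \text{ for all }y,y'\in T_\tau(x)\}.$$
The first lemma below is the classical construction of a centred section; see [8]. The second plays the role of the engulfing property of Macbeath regions in [10].

**Lemma 4.1.** *For every $z$ and $t>0$, there are $x$ and $\tau\in[t,(N+1)t]$ with $z\in T_\tau(x)\subset z+2NM_t(z)$.*

*Proof.* Let $\psi=\varphi+\frac12\|\cdot\|^2$ and $f_x(y)=\psi(y)-\psi(z)-\langle x,y-z\rangle$. The set $K_x=\{f_x\le t\}$ is a convex body. The function $x\mapsto\int(t-f_x(y))_+\,dy$ is coercive and differentiable, with gradient $\int_{K_x}(y-z)\,dy$. At a minimizer $x$, the point $z$ is therefore the centroid of $K_x$.

By Minkowski's classical property of the centroid, $y\in K_x$ implies $z\pm h\in K_x$, where $h=(y-z)/N$. Convexity gives $0\le f_x(y)+Nf_x(z-h)$, so $f_x(y)\ge-Nt$. Thus $K_x=T_\tau(x)$ with $\tau=t-\min f_x\in[t,(N+1)t]$. Finally, $f_x(z+h)+f_x(z-h)\le2t$, whence $h/2\in M_t(z)$. ∎

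**Lemma 4.2.** *If $x'\in R_\tau(x)$, then $T_\tau(x)\subset T_{2\tau}(x')$ and $e_x\le\max\{\tau,2e_{x'}\}$. In particular, $\operatorname{prox}(x')\in T_\tau(x)$.*

*Proof.* Put $y_0=\operatorname{prox}(x)$. If $e_x(y)>\tau$, then $y_0+\tau(y-y_0)/e_x(y)\in T_\tau(x)$. Hence, for all $y$,
$$|\langle x'-x,y-y_0\rangle|\le\tfrac12\max\{\tau,e_x(y)\}.$$
The function $f=e_x-\langle x'-x,\cdot-y_0\rangle$ therefore has its minimum in $[-\tau/2,0]$. Moreover, $e_{x'}=f-\min f$. So $e_{x'}\le2\tau$ where $e_x\le\tau$, and $e_{x'}\ge e_x/2$ elsewhere. ∎

### 4.2. The measure estimate

The volume in the next theorem is the Monge-Ampère measure of $\varphi+\frac12\|\cdot\|^2$. Mooney [17] used this measure to estimate singular sets of solutions of the Monge-Ampère equation.

**Theorem 4.3.** *There is a constant $C$, depending only on $N$, such that for every finite-valued convex $\varphi$, every open set $O$, every $d\in[0,N]$ and every $\lambda>0$,*
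$$\mathcal H^d\big(\{z\in O:\kappa_d(z)>\lambda\}\big)\le\frac C\lambda\operatorname{vol}\big(\operatorname{prox}^{-1}(O)\big).\tag{13}$$
*Consequently, for every $\alpha\in\mathcal A$, the set $\Sigma_\alpha(\varphi)$ has $\sigma$-finite $\mathcal H^{D(\alpha)}$ measure.*

*Proof.* Fix $\delta>0$. For each $z$ in the set to be measured, choose $t\le\delta$ such that
$$z+2NM_t(z)\subset O,\qquad\prod_i(t/a_i)>\lambda\pi_d(a),$$
where $a=a(z,t)$. Take $(x,\tau)$ from Lemma 4.1. Since $T_\tau(x)\subset z+2N^{3/2}J$, the set $R_\tau(x)$ contains $x+(t/C)J^\circ$. Thus
$$\lambda\pi_d(a)\le C\operatorname{vol}R_\tau(x).\tag{14}$$
By Lemma 4.2, $R_\tau(x)\subset\operatorname{prox}^{-1}(O)$.

Now make Vitali's selection: go through the dyadic ranges of $\tau$ in decreasing order, and in each range add a maximal family of sets $R_\tau(x)$ disjoint from one another and from those already chosen. The selected family is countable. Every original set $R_{\tau'}(x')$ meets a selected set $R_\tau(x)$ with $\tau'\le2\tau$.

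Let $x''$ be a common point of these two sets. Lemma 4.2, used twice, gives
$$T_{\tau'}(x')\subset T_{4\tau}(x'')\subset T_{8\tau}(x).$$
So the selected sets $T_{8\tau}(x)$ cover the set to be measured. By convexity, each lies in a translate of $8T_\tau(x)$, hence in a translate of a box with half-sides $Ca_i$. Apply Lemma 2.3 to these boxes, sum (14) over the disjoint family, and let $\delta\downarrow0$. This proves (13).

If $z\in\Sigma_\alpha(\varphi)$, then $a_i(z,t)\le C_z\,t^{\bar\alpha_i}$ for all $i$, along a sequence $t\downarrow0$. By (5), $\kappa_{D(\alpha)}(z)>0$. Since $\operatorname{prox}^{-1}(O)$ is bounded whenever $O$ is, the last assertion follows. ∎

**Corollary 4.4.** *Let $1\le k\le N$.*

*(i) Let $\varphi$ be a finite-valued convex function and $p\in[1,2]$. Consider the points $z$ for which there are $\gamma>0$, radii $\delta_n\downarrow0$ and $k$-dimensional subspaces $V_n$ with*
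$$\varphi(z+h)+\varphi(z-h)-2\varphi(z)\ge\gamma\|h\|^p\qquad\text{for }h\in V_n,\ \|h\|=\delta_n .$$
*They form a set of $\sigma$-finite $\mathcal H^{N-k(2-p)}$ measure.*

*(ii) Let $f$ be convex with $f^*$ finite-valued, and let $p\in[2,\infty[$. Consider the vectors $g$ such that, for some $\gamma>0$ and arbitrarily small $t$, the set of $t$-minimizers of $f-\langle g,\cdot\rangle$ contains a $k$-dimensional ball of radius $\gamma t^{1/p}$. They form a set of $\sigma$-finite $\mathcal H^{N-k(p-2)/(p-1)}$ measure.*

*Proof.* (i) Use (12) with $t=\gamma\delta_n^p/2$. It shows that $z\in\Sigma_\alpha(\varphi)$, where $\alpha$ has $N-k$ entries 0 and $k$ entries $1/p$. By (5), $D(\alpha)=N-k(2-p)$.

(ii) For any two $t$-minimizers $y,y'$,
$$f^*(g+h)+f^*(g-h)-2f^*(g)\ge\langle h,y-y'\rangle-2t .$$
By (12), the last $k$ semi-axes for $f^*$ at $g$ are therefore at most $3t^{1-1/p}/(2\gamma)$. Conclude as in (i), with the exponent $p/(p-1)$. ∎

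With $p=1$, part (i) gives the Anderson-Klee theorem. With $k=1$, it is a measure-theoretic form of the bound in [7]. At the other extreme, (13) with $d=N$ shows that $\kappa_N<\infty$ almost everywhere. Since $\kappa_N\ge\limsup t/a_N^2$, we recover the fact that (1) holds almost everywhere.

### 4.3. Sharpness

We first show that "$\sigma$-finite" in Theorem 4.3 can never be replaced by "zero". The construction resembles those used for limsup sets of rectangles [18].

**Proposition 4.5.** *For every $\alpha\in\mathcal A$ there is a finite-valued convex $\varphi$ with $\mathcal H^{D(\alpha)}(\Sigma_\alpha(\varphi))>0$.*

*Proof.* Write $D=D(\alpha)$. We construct $\varphi(z)=\sum_i\varphi_i(z_i)$ and a product probability measure $\mu$, carried by $\Sigma_\alpha(\varphi)$, which gives mass at most $C\delta^D$ to each coordinate cube of small side $\delta$. This implies the result.

If $\alpha_i\le\frac12$, use $\varphi_i=0$ and Lebesgue measure on $[0,1]$. If $\alpha_i=1$, use $\varphi_i=|\cdot|$ and the Dirac mass at 0. By (5), such coordinates contribute 1 and 0 to $D$, respectively. So we may assume $\frac12<\alpha_i<1$ for all $i$.

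Let $1=t_0>t_1>\cdots$ decrease sufficiently fast. For each $i$ we build a Cantor set, starting from $[0,1]$. To obtain stage $j$, cut every interval of stage $j-1$ into the same number of equal parts, and keep an interval of length $t_j^{\alpha_i}$ in each part. Choose the total number of parts between $t_j^{\alpha_i-1}$ and $2t_j^{\alpha_i-1}$. This is possible for small $t_j$ because $\alpha_i>\frac12$.

Let $\mu_i$ give equal mass to the intervals of each stage, and take $\varphi_i''=\mu_i$. At a point of the Cantor set,
$$\varphi_i(z_i+h_i)+\varphi_i(z_i-h_i)-2\varphi_i(z_i)\ge\tfrac12\big(|h_i|-t_j^{\alpha_i}\big)t_j^{1-\alpha_i}.$$
Hence $M_{t_j}(z)\subset\{h:|h_i|\le3t_j^{\alpha_i}\text{ for all }i\}$ on the support of $\mu$. This support therefore lies in $\Sigma_\alpha(\varphi)$.

Counting the parts met by an interval $I$ of length $\delta$ gives, for every $j$,
$$\mu_i(I)\le\delta\,t_j^{1-2\alpha_i}+2t_{j+1}^{1-\alpha_i}.\tag{15}$$
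Choose $j\ge1$ with $t_{j+1}^{1-\alpha_N}<\delta\le t_j^{1-\alpha_N}$, and write $t=t_j$. Fast decrease ensures $\delta^{2\alpha_i-1}\le t_{j-1}$. Using (15) at $j$ and at $j-1$, we get
$$\mu_i(I)\le3\delta\,t^{1-2\alpha_i},\qquad\mu_i(I)\le3\max\{\delta^2,t\}^{1-\alpha_i}.$$
If $\delta^2\ge t$, the mass of a cube is at most $C\delta^{2\sum_i(1-\alpha_i)}\le C\delta^D$, because $D/2\le L_\alpha(D)$. If $\delta^2<t$, the two bounds give
$$\mu_i(I)\le3t^{1-\alpha_i}\big(\delta t^{-\alpha_i}\big)^{\theta_i(D)} .$$
By (5), the product of these bounds is $3^N\delta^D$. ∎

Finally, the dimension $D(\alpha)$ is attained by most convex functions. Let $\mathcal C$ be the completely metrizable space of finite-valued convex functions on $\mathbb R^N$, with locally uniform convergence.

**Theorem 4.6.** *For every $\varphi$ in a residual subset of $\mathcal C$,*
$$\dim\Sigma_\alpha(\varphi)=D(\alpha)\qquad\text{for all }\alpha\in\mathcal A\text{ with }\alpha_N<1 .$$

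*Proof.* Theorem 4.3 gives the upper bound. The set $\Sigma_\alpha$ decreases as $\alpha$ increases, and $D$ is continuous. It is therefore enough to fix a rational $\alpha$ and a rational $d\in\,]0,D(\alpha)[$, and to show that $\dim\Sigma_\alpha(\varphi)\ge d$ on a residual set.

Choose $\alpha'\in\mathcal A$ with $\alpha_i<\alpha_i'<1$ and $D(\alpha')>d$. Proposition 3.5, applied to $\alpha'$ with $s=N$, gives a function $\varphi_0$ satisfying (9) over a compact set $Z_0$ with $\dim Z_0>d$. After a translation and a dilation, $Z_0\subset[0,1]^N$. Frostman's lemma [16, Chapter 8] provides a probability measure $\nu$ on $Z_0$ with
$$[\nu]:=\sup_{x,\delta}\ \delta^{-d}\nu(B(x,\delta))<\infty .$$

Put a rescaled copy of $Z_0$ in each dyadic subcube of $[0,1]^N$ of side $2^{-k}$. Let $Z_k$ be the union of these copies, $\nu_k$ the average of the copies of $\nu$, and $\chi_k$ the sum of the copies of $\varphi_0$. Then $\nu_k$ converges weakly to Lebesgue measure on the cube, and
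$$\nu_k(B(x,\delta))\le C\big(\delta^N+2^{-k(N-d)}\delta^d\big).\tag{16}$$

Let $O_k(\varphi)$ be the set of $z$ such that, for some $t<1/k$, the body $M_t(z)$ lies in the interior of the coordinate $t^\alpha$-box. For fixed $t$, this is a strict inequality on the compact boundary of the box. So the condition $z\in O_k(\varphi)$ is open in $(\varphi,z)$, and
$$\mathcal U_k:=\{\varphi:Z_k\subset O_k(\varphi)\}$$
is open. It is also dense. Indeed, second differences are additive and nonnegative, so (9) and $\alpha_i'>\alpha_i$ give $\varphi+\varepsilon\chi_k\in\mathcal U_k$ for every $\varphi\in\mathcal C$ and $\varepsilon>0$.

Fix $\varphi\in\bigcap_k\mathcal U_k$. Each open set $O_j=O_j(\varphi)$ contains $Z_k$ for all $k\ge j$, and $\bigcap_jO_j\subset\Sigma_\alpha(\varphi)$. We bound the dimension of this intersection by an argument in the spirit of [12].

Start with $\Omega_0=\,]0,1[^N$ and a probability measure $\mu_0$ with continuous density compactly supported in $\Omega_0$. Suppose $\mu_j$ has a continuous density $f$, compactly supported in an open set $\Omega_j\subset\Omega_0$. The normalized measures $\mu'_k=f\nu_k/\int f\,d\nu_k$ converge weakly to $\mu_j$. Since $\mu_j$ is absolutely continuous, their values on balls converge uniformly. Use this for radii bounded away from 0, and use (16), with $d<N$, for small radii. We obtain $[\mu_k']\le[\mu_j]+2^{-j}$ for some $k>j$.

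The support of this $\mu_k'$ is a compact subset of $\Omega_j\cap O_{j+1}$. Choose an open neighbourhood $\Omega_{j+1}$ of it whose closure lies in $\Omega_j\cap O_{j+1}$. Mollify $\mu'_k$ to get $\mu_{j+1}$, compactly supported in $\Omega_{j+1}$. Mollification does not increase $[\,\cdot\,]$.

A weak limit point $\mu$ of $(\mu_j)$ is a probability measure carried by $\bigcap_jO_j$, with $[\mu]<\infty$. Hence $\dim\Sigma_\alpha(\varphi)\ge d$. ∎

Let us return to the planar example $p=(5/3,5/4)$, that is, $\alpha=(3/5,4/5)$. For any finite-valued convex function, the points where the remainder locally dominates a positive multiple of $|h_1|^{5/3}+|h_2|^{5/4}$, in some orthonormal axes, have $\sigma$-finite length. There is a function for which such points form a set of dimension exactly 1, with fixed axes and a matching upper bound on the remainder. For pairs of type $\alpha$ whose subgradients form a set of dimension 2, the dimension of the set of points can be any number in $[11/12,1]$, and no other.
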